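\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for primal-dual multigrid methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerra and Valkonen recently proved that their primal-dual multigrid method for
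$\min_x F(x)+E(x)+G(Kx)$ converges weakly, with an ergodic $O(1/N)$ rate for the
Lagrangian gap. We give a short self-contained proof of this theorem, with a slightly
smaller constant in the rate. The proof rests on the observation that, by convexity, the
line search of the method is a sufficient safeguard on its own. Convergence therefore
holds for arbitrary correction directions, and can be proved without reference to the
coarse problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Primal-dual proximal splitting (PDPS) \cite{CP11,Condat,Vu} is a standard tool for
\begin{equation}
  \label{eq:problem}
  \min_{x\in X}\; F(x)+E(x)+G(Kx),
\end{equation}
where the three functions are convex, $E$ is smooth, and $K$ is linear. On fine
discretizations its iterations are expensive, which makes it attractive to do part of the
work on a coarser grid. This idea was developed for smooth optimization in \cite{Nash},
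and for forward-backward methods in, among others, \cite{Ang,Lauga,GV25,Aleotti}.

Guerra and Valkonen \cite{GV} brought the idea to the PDPS. Their Primal-Dual Multigrid
with Coarse Correction (PDMCC), Algorithm~\ref{alg:pdmcc}, may follow any PDPS step by a
line search along a direction computed on the coarse grid. Their main result
\cite[Theorem 6.7 and Corollary 6.6]{GV} says that the iterates are quasi-Fej\'er monotone
and converge weakly to a primal-dual solution, and that the ergodic Lagrangian gap is
$O(1/N)$. Their proof, the only one known to us, has four stages. It derives descent on
the fine grid from the coarse iteration and a coherence condition. It converts the line
search into a gap estimate, whose error term involves the distance of an intermediate
iterate to a solution. It bounds these distances by a Gr\"onwall argument along the
subsequence of corrected iterations. Finally, it passes to the limit using the closedness
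of a monotone operator.

\begin{algorithm}[t]
\caption{PDPS with corrections (the PDMCC of \cite{GV} if $d^k$ is given by
Section~\ref{sec:coarse})}
\label{alg:pdmcc}
\begin{algorithmic}[1]
  \Require $u^0=(x^0,y^0)$; step lengths $\tau,\sigma>0$; $\kappa\in(0,1)$; any trigger
  condition; parameters $\varepsilon_k,\rho_k>0$ for the triggered iterations.
  \For{$k=0,1,2,\ldots$}
    \State $x_+^k:=\prox_{\tau F}\bigl(x^k-\tau[\nabla E(x^k)+K^*y^k]\bigr)$
    \State $y_+^k:=\prox_{\sigma G^*}\bigl(y^k+\sigma K(2x_+^k-x^k)\bigr)$, and
           $u_+^k:=(x_+^k,y_+^k)$
    \If{a correction is triggered}
      \State Form a direction $d^k$, and pick $\theta_k\ge0$ satisfying \eqref{eq:ls}.
      \State $u^{k+1}:=u_+^k+\theta_kd^k$
    \Else
      \State $u^{k+1}:=u_+^k$
    \EndIf
  \EndFor
\end{algorithmic}
\end{algorithm}

\emph{We prove the same result from two short estimates for a single energy, one for the
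PDPS step and one for the correction. Neither descent, nor coherence, nor any other
property of the direction is needed.}

The energy $V$ is the sum of the Lagrangian gap and half the squared distance in the metric
of the PDPS. We recall in Section~\ref{sec:pdps} how a PDPS step acts on it. In
Section~\ref{sec:ls}, we observe that convexity lets us absorb the Armijo term of the line
search into the other side of the test, whatever its sign. An accepted correction can
therefore do no worse than to turn $V$ into $(1+\varepsilon_k)V+O(\rho_k)$. This removes
the first stage above. The two estimates compose to one scalar recursion, valid on every
iteration, which removes the third stage. In Section~\ref{sec:convergence}, we read off the
rate and the quasi-Fej\'er property from this recursion, and identify weak limits by the
lower semicontinuity of the gap.

The coarse problem appears only in Section~\ref{sec:coarse}. Its sole effect on the rate is
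to remove a factor $1/(1-\kappa)$ from the constant, and the estimate of
Section~\ref{sec:pdps} suffices to show this. Theorem~\ref{thm:pdmcc} collects the results
for the PDMCC. The slope in the line search needs some care at the boundary of the domain;
we discuss this in Section~\ref{sec:ls} and Example~\ref{ex:slope}. We do not treat the
nonconvex extension sketched in \cite[Remark 6.9]{GV}.

Several ingredients are borrowed. The line search, and the use of Young's inequality in
Lemma~\ref{lem:correction}, are from \cite[Section 5]{GV}, and the summation in
Lemma~\ref{lem:coarse} follows \cite[Theorem 4.1]{GV}. Lemma~\ref{lem:step} is the usual
PDPS estimate \cite{CP16,CV}, in the product space form of \cite{HY}. The scalar recursion
is of Robbins--Siegmund type \cite{RS,CombettesVu}, and the uniqueness of the weak limit is
Opial's argument \cite{Opial}. Arbitrary directions are safeguarded by other tests in
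\cite{TP,SBG}, while \cite{Lauga} treats finitely many coarse corrections as errors in a
forward-backward method. We prove all that we use, apart from textbook convex analysis.

\section{Primal-Dual Proximal Splitting}
\label{sec:pdps}

We begin with the notation and the standing assumption, both as in \cite{GV}.

\begin{assumption}
\label{ass:fine}
$X$ and $Y$ are real Hilbert spaces, and $K:X\to Y$ is bounded and linear. The functions
$F$ on $X$ and $G$ on $Y$ are convex, proper, and lower semicontinuous, and $E:X\to\R$ is
convex with an $L$-Lipschitz gradient. Moreover, $\tau L+\tau\sigma\norm{K}^2<1$.
\end{assumption}

For $u=(x,y)\in U:=X\times Y$, put $\bar G(u):=F(x)+G^*(y)$ and $\bar E(u):=E(x)$, and let
\[
  M:=\begin{pmatrix}\tau^{-1}\Id&-K^*\\-K&\sigma^{-1}\Id\end{pmatrix},\qquad
  \Xi:=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\qquad
  \Lambda:=\begin{pmatrix}L\Id&0\\0&0\end{pmatrix}.
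\]
Note that $\Xi^*=-\Xi$. We write $\norm{u}_A^2:=\iprod{Au}{u}$. Since
$2|\iprod{Kx}{y}|\le\sqrt{\tau\sigma}\norm{K}(\tau^{-1}\norm{x}^2+\sigma^{-1}\norm{y}^2)$,
\begin{equation}
  \label{eq:coercive}
  \norm{u}_M^2\ge C\norm{u}^2
  \quad\text{for}\quad
  C:=(1-\sqrt{\tau\sigma}\norm{K})\min\{\tau^{-1},\sigma^{-1}\}>0.
\end{equation}
The operator $M-\Lambda$ is $M$ with $\tau':=\tau/(1-\tau L)$ in place of $\tau$, and
$\tau'\sigma\norm{K}^2<1$. Thus both $\norm{\cdot}_M$ and $\norm{\cdot}_{M-\Lambda}$ are
equivalent to the norm of $U$. We will also use the standard descent inequality
\begin{equation}
  \label{eq:descent}
  \bar E(z)\le\bar E(u)+\iprod{\nabla\bar E(u)}{z-u}+\tfrac12\norm{z-u}_\Lambda^2.
\end{equation}
The optimality conditions of the two proximal steps in Algorithm~\ref{alg:pdmcc} read
\begin{equation}
  \label{eq:implicit}
  0\in\partial\bar G(u_+^k)+\nabla\bar E(u^k)+\Xi u_+^k+M(u_+^k-u^k).
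\end{equation}
In particular, $u_+^k\in\dom\bar G$.

For $u\in U$ and $w\in\dom\bar G$, the \emph{Lagrangian gap} and the \emph{energy} are
\[
  \gap(u;w):=[\bar G+\bar E](u)-[\bar G+\bar E](w)+\iprod{\Xi w}{u}
  \quad\text{and}\quad
  V(u;w):=\gap(u;w)+\tfrac12\norm{u-w}_M^2.
\]
The gap is convex and weakly lower semicontinuous in $u$, and $\gap(u;w)=-\gap(w;u)$ on
$\dom\bar G$. By Fermat's rule, the set of primal-dual solutions of \eqref{eq:problem} is
\begin{equation}
  \label{eq:solutions}
  \hat U:=[\partial\bar G+\nabla\bar E+\Xi]^{-1}(0)
  =\{w\in\dom\bar G\mid\gap(u;w)\ge0\text{ for all }u\in U\}.
\end{equation}

We state the basic estimate with a free linear term, so that it will serve on both grids.

\begin{lemma}
\label{lem:step}
Let Assumption~\ref{ass:fine} hold. Suppose that $u,z,s\in U$ and $w\in\dom\bar G$ satisfy
\[
  0\in\partial\bar G(z)+\nabla\bar E(u)+s+\Xi(z-w)+M(z-u).
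\]
Then, for $J:=\bar G+\bar E+\iprod{s}{\cdot\,}$,
\[
  J(z)-J(w)+\tfrac12\norm{z-w}_M^2+\tfrac12\norm{z-u}_{M-\Lambda}^2
  \le\tfrac12\norm{u-w}_M^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:descent} and convexity,
$\bar E(z)-\bar E(w)\le\iprod{\nabla\bar E(u)}{z-w}+\frac12\norm{z-u}_\Lambda^2$. Add to
this the subgradient inequality for $\bar G$ given by the inclusion. As
$\iprod{\Xi(z-w)}{z-w}=0$, we get
\[
  J(z)-J(w)\le\iprod{M(u-z)}{z-w}+\tfrac12\norm{z-u}_\Lambda^2.
\]
The inner product equals $\frac12(\norm{u-w}_M^2-\norm{z-w}_M^2-\norm{z-u}_M^2)$.
\end{proof}

In view of \eqref{eq:implicit}, the choice $u=u^k$, $z=u_+^k$, and $s=\Xi w$ gives our first
energy estimate,
\begin{equation}
  \label{eq:step}
  V(u_+^k;w)+\tfrac12\norm{u_+^k-u^k}_{M-\Lambda}^2\le\tfrac12\norm{u^k-w}_M^2
  \quad\text{for all}\quad w\in\dom\bar G.
\end{equation}

\section{Line search for the correction}
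\label{sec:ls}

We first state the line search in Section~\ref{sec:ls:test}, and then derive from it our
second energy estimate in Section~\ref{sec:ls:energy}. Throughout, the directions
$d^k\in U$ are arbitrary.

\subsection{The acceptance test}
\label{sec:ls:test}

Let $\mathcal I\subset\N$ be the set of triggered iterations, and define
\[
  \Phi^k:=\bar G+\bar E+\iprod{\Xi u_+^k}{\cdot\,},\qquad
  Z:=M-\Xi,\qquad W:=C^{-1}ZZ^*.
\]
For $k\in\mathcal I$ and a \emph{slope} $\lambda_k$, the test \cite[(5.2)]{GV} accepts
$\theta_k\ge0$ if
\begin{equation}
  \label{eq:ls}
  \Phi^k(u_+^k+\theta_kd^k)+\frac12\norm{\theta_kd^k}_M^2
  +\frac1{2\varepsilon_k}\norm{\theta_kd^k}_W^2
  \le\Phi^k(u_+^k)+\kappa\theta_k\lambda_k+\frac{\rho_k}2.
\end{equation}
The choice $\theta_k=0$ is always available. The PDMCC may also use the linearised test
\cite[(5.5)]{GV}, in which $\bar E(u_+^k+\theta_kd^k)$ on the left is replaced by its upper
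bound \eqref{eq:descent} at $u=u_+^k$. That test implies \eqref{eq:ls}, so it needs no
separate treatment.

In \cite{GV}, the slope is written as the directional derivative $[\Phi^k]'(u_+^k;d^k)$,
and is evaluated, in the proof of Corollary~4.3, as
\[
  S_k:=\sup\{\iprod{p}{d^k}\mid p\in\partial\Phi^k(u_+^k)\}.
\]
We always have $S_k\le[\Phi^k]'(u_+^k;d^k)$, but the two can differ at the boundary of
$\dom\bar G$. The next assumption allows either. An infinite slope would make \eqref{eq:ls}
void, so in that case the correction is to be rejected, and the iteration counted as
untriggered. Example~\ref{ex:slope} shows that this convention cannot be avoided.

\begin{assumption}
\label{ass:ls}
For all $k\in\mathcal I$, the slope $\lambda_k$ is a real number with
$\lambda_k\le[\Phi^k]'(u_+^k;d^k)$. Moreover,
$\varepsilon:=\sum_{k\in\mathcal I}\varepsilon_k$ and $\rho:=\sum_{k\in\mathcal I}\rho_k$
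are finite.
\end{assumption}

We set $\varepsilon_k:=\rho_k:=0$ for $k\notin\mathcal I$, and
\[
  \kappa_\varepsilon:=\prod_{k\in\N}(1+\varepsilon_k)\le\exp(\varepsilon),
  \qquad
  c:=\begin{cases}
    1,&\text{if $\lambda_k\le0$ for all $k\in\mathcal I$},\\
    1/(1-\kappa),&\text{otherwise}.
  \end{cases}
\]

\subsection{Effect on the energy}
\label{sec:ls:energy}

Since $\Phi^k(u)-\Phi^k(u_+^k)=\gap(u;u_+^k)$, the test \eqref{eq:ls} is a bound on the
energy of $u^{k+1}$ relative to $u_+^k$. The next lemma moves the base point to a solution.

\begin{lemma}
\label{lem:correction}
Let Assumptions~\ref{ass:fine} and~\ref{ass:ls} hold. Then, for all $k\in\N$ and
$\hat u\in\hat U$,
\[
  V(u^{k+1};\hat u)\le(1+\varepsilon_k)V(u_+^k;\hat u)+\frac{c\rho_k}{2}.
\]
\end{lemma}

\begin{proof}
For $k\notin\mathcal I$ the two sides are equal. Let $k\in\mathcal I$, and abbreviate
$z:=u_+^k$ and $e:=\theta_kd^k$. Then \eqref{eq:ls} reads
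\[
  T:=V(z+e;z)+\frac1{2\varepsilon_k}\norm{e}_W^2
  \le\kappa\theta_k\lambda_k+\frac{\rho_k}2.
\]
In particular, $T$ is finite. By the convexity of $\Phi^k$, we have
$\theta_k\lambda_k\le\Phi^k(z+e)-\Phi^k(z)\le T$. Hence $T\le\kappa T+\rho_k/2$. If
$\lambda_k\le0$, then even $T\le\rho_k/2$. In either case, $T\le c\rho_k/2$.

Expanding the definition of $V$, and using $\iprod{\Xi z}{z}=0$, gives the identity
\[
  V(z+e;\hat u)=V(z;\hat u)+V(z+e;z)+\iprod{z-\hat u}{Z^*e}.
\]
By Young's inequality, \eqref{eq:coercive}, and $\gap(z;\hat u)\ge0$, its last term satisfies
\[
  \iprod{z-\hat u}{Z^*e}
  \le\frac{\varepsilon_kC}2\norm{z-\hat u}^2+\frac1{2\varepsilon_kC}\norm{Z^*e}^2
  \le\varepsilon_kV(z;\hat u)+\frac1{2\varepsilon_k}\norm{e}_W^2.
\]
Thus $V(z+e;\hat u)\le(1+\varepsilon_k)V(z;\hat u)+T$.
\end{proof}

\section{Convergence analysis}
\label{sec:convergence}

It remains to compose the two energy estimates.

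\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:fine} and~\ref{ass:ls} hold, and suppose $\hat U\ne\emptyset$. Let
$\{u^k\}_{k\in\N}$ be generated by Algorithm~\ref{alg:pdmcc} from any $u^0\in U$, with any
trigger condition and any directions $d^k$. For any $\hat u\in\hat U$, put
$R:=\kappa_\varepsilon(\norm{u^0-\hat u}_M^2+c\rho)$. Then:
\begin{enumerate}
  \item[(i)] For all $N\ge1$, the average $\tilde u^N:=\frac1N\sum_{k=1}^Nu^k$ satisfies
    $\gap(\tilde u^N;\hat u)\le R/(2N)$.
  \item[(ii)] The iterates are quasi-Fej\'er monotone:
    $\norm{u^{k+1}-\hat u}_M^2\le\norm{u^k-\hat u}_M^2+R\varepsilon_k+c\rho_k$ for all
    $k\in\N$.
  \item[(iii)] We have $u_+^k-u^k\to0$, and $\{u^k\}_{k\in\N}$ converges weakly to a point
    of $\hat U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a_k:=\norm{u^k-\hat u}_M^2$ and
$b_k:=2\gap(u^{k+1};\hat u)+\norm{u_+^k-u^k}_{M-\Lambda}^2$. Both terms of $b_k$ are
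non-negative. Inserting \eqref{eq:step} with $w=\hat u$ into Lemma~\ref{lem:correction}
gives
\begin{equation}
  \label{eq:recursion}
  a_{k+1}+b_k\le(1+\varepsilon_k)a_k+c\rho_k
  \quad\text{for all}\quad k\in\N.
\end{equation}
Consider the tails $\pi_k:=\prod_{i\ge k}(1+\varepsilon_i)\searrow1$ and
$r_k:=c\sum_{i\ge k}\rho_i\searrow0$, and set $\ell_k:=\pi_k(a_k+r_k)$. By
\eqref{eq:recursion},
\[
  \ell_{k+1}+b_k\le\pi_{k+1}\bigl((1+\varepsilon_k)a_k+r_k\bigr)\le\ell_k.
\]
So $\ell_k$ decreases from $\ell_0=R$ to a non-negative limit. Consequently,
\begin{equation}
  \label{eq:consequences}
  \sum_{k\in\N}b_k\le R,\qquad a_k\le R,\qquad\text{and}\qquad
  a_k=\ell_k/\pi_k-r_k\text{ converges}.
\end{equation}
The first bound gives (i) by Jensen's inequality, and also $u_+^k-u^k\to0$. The second bound
and \eqref{eq:recursion} give (ii).

The iterates are bounded, so they have a weak cluster point. Let $\bar u$ be any such point;
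along the same subsequence, $u_+^k\rightharpoonup\bar u$. For every $w\in\dom\bar G$,
\eqref{eq:step} gives
\[
  \gap(u_+^k;w)\le\tfrac12\norm{u^k-w}_M^2-\tfrac12\norm{u_+^k-w}_M^2\to0.
\]
Hence $\gap(\bar u;w)\le0$ by weak lower semicontinuity. It follows that
$\bar u\in\dom\bar G$ and $\gap(w;\bar u)=-\gap(\bar u;w)\ge0$, so that $\bar u\in\hat U$
by \eqref{eq:solutions}.

If $\bar u$ and $\bar u'$ are two weak cluster points, then
$\norm{u^k-\bar u}_M^2-\norm{u^k-\bar u'}_M^2$ converges by \eqref{eq:consequences}. This
difference is a continuous affine function of $u^k$. Passing to the two subsequences, we
find that its limit equals both $-\norm{\bar u-\bar u'}_M^2$ and
$\norm{\bar u-\bar u'}_M^2$. Thus $\bar u=\bar u'$, which proves (iii).
\end{proof}

\section{Coarse algorithm}
\label{sec:coarse}

Theorem~\ref{thm:main} already covers the PDMCC, as well as variants with more grids, or
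with inexact or nonconvex coarse solvers. To recover the constant of \cite{GV}, we only
have to check that $c=1$. We do this in Section~\ref{sec:coarse:sign}, and return to the
choice of slope in Section~\ref{sec:coarse:slope}.

\subsection{The sign of the slope}
\label{sec:coarse:sign}

Let $I_h^H$ be a bounded linear restriction operator from $U$ to a coarse product space
$U_H=X_H\times Y_H$, and let $I_H^h:=(I_h^H)^*$. From the coarse data $F_H^k$, $E_H$,
$G_H^k$, $K_H$, $L_H$, $\tau_H$, and $\sigma_H$, we form $\bar G_H^k$, $\bar E_H$, $M_H$,
$\Xi_H$, and $\Lambda_H$ as in Section~\ref{sec:pdps}. The function $E_H$ may also depend
on $k$. The following is \cite[Assumptions 3.1 and 3.2]{GV}.

\begin{assumption}
\label{ass:coarse}
For each $k\in\mathcal I$, the coarse data satisfy Assumption~\ref{ass:fine}, and the initial
coarse iterate $v^0$ (typically $I_h^Hu_+^k$) satisfies the coherence condition
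$I_h^H\partial\bar G(u_+^k)\subset\partial\bar G_H^k(v^0)$.
\end{assumption}

Fix $m\ge1$, and put $s^k:=I_h^H(\nabla\bar E(u_+^k)+\Xi u_+^k)-\nabla\bar E_H(v^0)$. In
implicit form \cite[(4.4)]{GV}, the coarse algorithm computes for $j=0,\ldots,m-1$ the
solution $v^{j+1}$ of
\begin{equation}
  \label{eq:coarse}
  0\in\partial\bar G_H^k(v^{j+1})+\nabla\bar E_H(v^j)+s^k+\Xi_H(v^{j+1}-w^j)
  +M_H(v^{j+1}-v^j),
\end{equation}
and returns $d^k:=I_H^h(\tilde v-v^0)$. The \emph{ergodic} variant takes $w^j:=v^0$ and
$\tilde v:=\frac1m\sum_{j=1}^mv^j$. The \emph{non-ergodic} variant takes $w^j:=v^j$ and
$\tilde v:=v^m$.

\begin{lemma}
\label{lem:coarse}
Let Assumptions~\ref{ass:fine} and~\ref{ass:coarse} hold. Then there is $\gamma>0$ such
that, in both variants, $-\infty<S_k\le-\gamma\norm{d^k}^2$ for all $k\in\mathcal I$.
\end{lemma}

\begin{proof}
By \eqref{eq:implicit}, $\partial\Phi^k(u_+^k)$ is non-empty, so $S_k>-\infty$. Let
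$J:=\bar G_H^k+\bar E_H+\iprod{s^k}{\cdot\,}$. The coherence condition and the choice of
$s^k$ say that $I_h^H\partial\Phi^k(u_+^k)\subset\partial J(v^0)$. In particular, $J(v^0)$
is finite, and $S_k\le J(\tilde v)-J(v^0)$.

Apply Lemma~\ref{lem:step} to \eqref{eq:coarse} with $w=w^j$, and sum over $j$. Writing
$Q:=\sum_{j=0}^{m-1}\norm{v^{j+1}-v^j}_{M_H-\Lambda_H}^2$, we obtain
\[
  \sum_{j=1}^m\bigl(J(v^j)-J(v^0)\bigr)\le-\frac Q2\quad\text{(ergodic)},
  \qquad
  J(v^m)-J(v^0)\le-\frac Q2\quad\text{(non-ergodic)}.
\]
In both cases $J(\tilde v)-J(v^0)\le-Q/(2m)$, in the first by Jensen's inequality. The
triangle and Cauchy--Schwarz inequalities give $\norm{v^j-v^0}_{M_H-\Lambda_H}^2\le mQ$ for
all $j\le m$, and therefore the same bound for $\tilde v$. Hence
$S_k\le-\norm{\tilde v-v^0}_{M_H-\Lambda_H}^2/(2m^2)$. The claim follows, as
$M_H-\Lambda_H$ is coercive and $I_H^h$ is bounded.
\end{proof}

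We have now recovered \cite[Corollary 6.6, Theorem 6.7, and Corollary 6.8]{GV}.

\begin{theorem}
\label{thm:pdmcc}
Let Assumptions~\ref{ass:fine} and~\ref{ass:coarse} hold, with $\varepsilon,\rho<\infty$ and
$\hat U\ne\emptyset$. Run the PDMCC from any $u^0\in U$, with either coarse variant, either
line search test, and $\lambda_k=S_k$. Then $\{u^k\}_{k\in\N}$ is quasi-Fej\'er monotone with
respect to $\hat U$, and converges weakly to a point of $\hat U$. For all $\hat u\in\hat U$
and $N\ge1$,
\[
  \gap(\tilde u^N;\hat u)
  \le\frac{\kappa_\varepsilon}{2N}\bigl(\norm{u^0-\hat u}_M^2+\rho\bigr)
  \le\frac{1+\varepsilon\kappa_\varepsilon}{2N}\bigl(\norm{u^0-\hat u}_M^2+\rho\bigr).
\]
Moreover, $d^k\to0$ as $k\to\infty$ in $\mathcal I$.

With $\lambda_k=[\Phi^k]'(u_+^k;d^k)$, the same conclusions hold if these slopes are
non-positive. If they are only finite, the conclusions hold with $\rho/(1-\kappa)$ in place
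of $\rho$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coarse}, the slopes $S_k$ are finite and non-positive. Thus
Theorem~\ref{thm:main} applies in all three cases, with $c=1$ in the first two. The second
gap inequality follows from
$\kappa_\varepsilon-1=\sum_k(\pi_k-\pi_{k+1})=\sum_k\varepsilon_k\pi_{k+1}
\le\varepsilon\kappa_\varepsilon$. Finally, \eqref{eq:implicit} shows that
\[
  p^k:=\nabla\bar E(u_+^k)-\nabla\bar E(u^k)-M(u_+^k-u^k)\in\partial\Phi^k(u_+^k).
\]
Lemma~\ref{lem:coarse} then gives $\gamma\norm{d^k}^2\le-\iprod{p^k}{d^k}$, whence
$\gamma\norm{d^k}\le(L+\norm{M})\norm{u_+^k-u^k}\to0$.
\end{proof}

\subsection{The choice of slope}
\label{sec:coarse:slope}

The analysis in \cite{GV} concerns negative slopes, for which Theorem~\ref{thm:pdmcc} gives
all of its convergence claims. We close with an example, not needed for the proofs above, in
which the directional derivative is positive although $S_k<0$. It shows that the last part
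of Theorem~\ref{thm:pdmcc} needs both the finiteness of the slopes and the factor
$1/(1-\kappa)$.

\begin{example}
\label{ex:slope}
Take $X=\R^2$, $Y=\{0\}$, $G=0$, and $\tau=\sigma=1$, so that $M=W=\Id$. For $\alpha>0$ and
$\mu\in(2\alpha,\infty]$, with $\infty\cdot0:=0$, let
\[
  E(x):=x_2-2\alpha x_1,\qquad
  F(x):=\begin{cases}\mu\max\{x_1-\sqrt{x_2},0\},&x_2\ge0,\\ \infty,&x_2<0.\end{cases}
\]
On $\dom F$, we have $F+E\ge x_2-2\alpha\sqrt{x_2}\ge-\alpha^2$, with equality at
$\hat u=(\alpha,\alpha^2)$. Since $F\ge0$ vanishes on $\{x_2\ge x_1^2\}$, we have
$\partial F(0)=\{0\}\times(-\infty,0]$. Starting from $u^0=(-2\alpha,0)$ therefore gives
$u_+^0=0$.

Let $\mathcal I=\{0\}$, $U_H=\R\times\{0\}$, and $I_h^Hx=x_1$. Take all the coarse functions
to be zero, and $\tau_H=\sigma_H=m=1$. Assumption~\ref{ass:coarse} holds, and
$d^0=(2\alpha,0)$. Now
\[
  S_0=-4\alpha^2<0,\qquad\text{whereas}\qquad[\Phi^0]'(0;d^0)=2\alpha(\mu-2\alpha)>0.
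\]
Use the latter as the slope, and write $u^1=(t,0)$ for $t=2\alpha\theta_0$. Then
$\gap(u^1;\hat u)=\alpha^2+(\mu-2\alpha)t$.

If $\mu=\infty$, every $t>0$ passes \eqref{eq:ls} and gives an infinite gap. If
$\mu<\infty$, the test reads
\[
  (1-\kappa)(\mu-2\alpha)t+\tfrac12(1+\varepsilon^{-1})t^2\le\rho/2.
\]
For the largest accepted $t$, the gap tends to $\alpha^2+\rho/(2(1-\kappa))$ as
$\mu\to\infty$. Since $\norm{u^0-\hat u}_M^2=9\alpha^2+\alpha^4$, and $\alpha$ and
$\varepsilon$ can be arbitrarily small, the factor $1/(1-\kappa)$ cannot be reduced.
\end{example}

\end{document}
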